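\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\defeq}{\coloneqq}

\begin{document}

\title{Among Burstwise Independent Skews, Only the\\Arcsine Law Has Shannon Capacity $\log_2 \phi$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A binary line whose pulses reach a synchronous receiver half a slot early or late has zero-error capacity $\boldsymbol{\log_2 \phi}$, where $\boldsymbol{\phi}$ is the golden ratio. We ask whether a vanishing average error probability permits a higher rate. If the runs of consecutive pulses are skewed independently, by laws depending only on their lengths, we prove that it does in every case but one, the discrete arcsine law. The gain is at least a constant times the squared distance from that law, and the exponent two is optimal. We also show that a rate slightly above $\boldsymbol{\log_2 \phi}$ is attainable simultaneously for all skews that are independent of the message.
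\end{abstract}


\section{Introduction}

Let $\phi = \frac{1}{2}(1+\sqrt{5})$, let $F_0 = 1$, $F_1 = 2$, $F_w = F_{w-1} + F_{w-2}$, and take logarithms to base $2$. Engelberg and Keren \cite{engelberg+keren} studied parallel asynchronous lines with arbitrary skews by comparing them with a synchronous line, the $(1,w)$-channel. Kova\v{c}evi\'c \cite{note} found the zero-error capacities of these two channels to be, respectively,
\begin{equation}
\label{eq:known}
  C^{(AAS)} = \log \phi
  \qquad \text{and} \qquad
  C_{1,w} = \tfrac{1}{w} \log F_w .
\end{equation}
His converse amounts to an attack in which a pulse is delayed exactly when the number of empty slots before it is even. Such an attacker reads the data and keeps track of the entire past. We ask how far the bound $\log \phi$ survives when the skews are produced by simpler mechanisms and a small probability of error is accepted.

Our channel is the $(1,w)$-channel without the forced skews at the ends of the groups of slots. An input is a word $a \in \{0,1\}^w$. The pulse in slot $k$, if there is one, is half a slot early when $s_k = 0$ and half a slot late when $s_k = 1$. The receiver has a clock and observes
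\begin{equation}
\label{eq:channel}
  y_k = a_k (1 - s_k) + a_{k-1} s_{k-1} , \qquad 1 \leq k \leq w+1 ,
\end{equation}
where $a_0 = a_{w+1} = 0$. We call $y_k$ the content of \emph{cell} $k$, and the event $y_k = 2$ a \emph{collision}. Encoders are deterministic but need not be injective, and error probabilities are averaged over a uniform message.

A \emph{burst} is a maximal run of $1$'s in $a$. A \emph{burst law} is a sequence $\pi = (\pi_n)_{n \geq 1}$, where $\pi_n$ is any distribution on $\{0,1\}^n$. Under $\pi$, different bursts are skewed independently, and the skews in a burst of length $n$ have distribution $\pi_n$. Independent and identically distributed $s_k$'s are a special case. Write $C(\pi)$ for the Shannon capacity per slot, and $I_w$ for the maximum of $I(a;y)$ over random inputs of length $w$. Then
\begin{equation}
\label{eq:Iw}
  \sup_{w} \frac{I_w}{w+1} \leq C(\pi) \leq \limsup_{w \to \infty} \frac{I_w}{w} .
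\end{equation}
The first inequality holds because an empty slot after every $w$ slots makes the channel memoryless from block to block. The second follows from Fano's inequality.

Put $g_i \defeq \binom{2i}{i} 4^{-i}$, so that $\sum_i g_i z^i = (1-z)^{-1/2}$. The \emph{arcsine law} $\pi^*$ is the burst law
\begin{equation}
\label{eq:arcsine}
  \pi^*_n( 0^i 1^{n-i} ) \defeq g_i \, g_{n-i} , \qquad 0 \leq i \leq n .
\end{equation}
It cuts a burst into an early part and a late part, at a point having the discrete arcsine distribution \cite[Ch.~III]{feller}. For example, the patterns $00$, $01$, $11$ have probabilities $\frac{3}{8}$, $\frac{1}{4}$, $\frac{3}{8}$.

We prove that $C(\pi^*) = \log \phi$ (Theorem~\ref{thm:arcsine}) and that every other burst law has a larger capacity (Theorem~\ref{thm:gap}). The law $\pi^*$ depends on the data through the burst lengths. Theorem~\ref{thm:blind} shows that some dependence on the data is necessary, however much memory the skews have. The lower bounds use the receiver's clock, and we do not claim them for asynchronous lines.

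The zero-error capacity $\log \phi$ of \eqref{eq:channel}, and the code built from the words $1$ and $00$ that attains it, go back to \cite{kp}; see also \cite{kst}. Shamai and Zehavi \cite{shamai+zehavi} gave bounds on the Shannon capacity of a related channel with independent shifts. Theorem~\ref{thm:gap} is a counterpart, for bounded delays, of the fact that exponential \cite{anantharam+verdu} or geometric \cite{bedekar+azizoglu} service minimizes the capacity of a queue with a given mean service time. Equality of the Shannon and zero-error capacities has recently been characterized within certain families of sticky channels \cite{sticky} and, with feedback, of finite-state channels \cite{varshney}. We know of no earlier characterization for skews or shifts.

We use the coordinates of \cite{note, kst}. If $a$ has weight $h$, let $x_i$ be the number of $0$'s before its $i$'th $1$, so that $0 \leq x_1 \leq \cdots \leq x_h \leq w-h$. The bursts are the groups of equal $x_i$'s. The $i$'th pulse arrives in cell $i + v_i$, where $v_i = x_i$ if it is early and $v_i = x_i + 1$ if it is late. Pulses do not overtake each other, so $y$ and $v = (v_1, \ldots, v_h)$ determine one another. Two observations will be needed.
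\begin{itemize}
\item[(A)] The parity of $x_i$, together with $v_i$, determines $x_i$.
\item[(B)] Pulses $i$ and $i+1$ collide if and only if they belong to the same burst, the first is late, and the second is early. In that case $x_i = x_{i+1} = v_{i+1}$.
\end{itemize}
By (A), the inputs with all $x_i$ even form a zero-error code. Its size, summed over the weights, is \cite[Thm~1]{note}
\begin{equation}
\label{eq:fibonacci}
  \sum_{h=0}^{w} \binom{h + \lfloor \frac{w-h}{2} \rfloor}{h} = F_w .
\end{equation}

Finally, we need the coding theorem for arbitrarily varying channels with finite input, output, and state alphabets \cite{bbt, ahlswede}. It says that the capacity for deterministic codes and average error, if positive, equals $\max_P \min_\sigma I(a;y)$, where the input $a \sim P$ and the state $s \sim \sigma$ are independent.


\section{The results}

\begin{theorem}
\label{thm:arcsine}
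Under $\pi^*$, a code with $M$ messages, length $w$, and constant weight $h$ is decoded correctly with probability at most $N_{w,h}/M$, where
\begin{equation}
\label{eq:N}
  N_{w,h} \defeq \binom{h + \frac{w-h}{2}}{h} .
\end{equation}
This bound is attained whenever $w-h$ is even and $M \geq N_{w,h}$. Without the weight restriction, the probability is at most $F_{w+1}/M$. In particular, $C(\pi^*) = \log \phi$.
\end{theorem}
\begin{IEEEproof}
Let $W^*(v \,|\, x)$ be the transition probability under $\pi^*$. Every output of positive probability is a non-decreasing $h$-tuple with entries in $\{0, \ldots, w-h+1\}$. Such a tuple is determined by the multiplicities $m_j \defeq |\{ i : v_i = j \}|$. Define
\[
  q(v) \defeq \prod_{j=0}^{w-h+1} g_{m_j} .
\]
The sum of $q(v)$ over these tuples is the coefficient of $z^h$ in $(1-z)^{-(w-h+2)/2}$, which is $N_{w,h}$.

Suppose that $W^*(v \,|\, x) > 0$. The skews of the pulses are the entries of $v - x$. Among the pulses with $x_i = j$, let $e_j$ be early and $l_j$ late, both numbers being zero if there are no such pulses. Then $m_j = e_j + l_{j-1}$. Since $g_0 = 1$ and the ratio $g_{i+1}/g_i = \frac{2i+1}{2i+2}$ increases with $i$, we have $g_i g_j \leq g_{i+j}$. Hence
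\begin{equation}
\label{eq:domination}
  W^*(v \,|\, x) = \prod_j g_{e_j} g_{l_j} = \prod_j g_{e_j} g_{l_{j-1}} \leq q(v) .
\end{equation}
The decoding sets are disjoint, so the probability of correct decoding is at most $\frac{1}{M} \sum_v q(v) = N_{w,h}/M$.

If $w-h$ is even, exactly $N_{w,h}$ inputs of weight $h$ have all $x_i$ even. Assigning them to $N_{w,h}$ of the messages, and never decoding to the other messages, gives equality.

For unrestricted codes, sum over $h$. As $\frac{w-h}{2} \leq \lfloor \frac{w+1-h}{2} \rfloor$, \eqref{eq:fibonacci} gives $\sum_h N_{w,h} \leq F_{w+1} \leq \phi^{w+2}$. Thus $C(\pi^*) \leq \log \phi$, and the zero-error code gives the reverse inequality.
\end{IEEEproof}

Comparing a channel with a fixed output measure is a standard way to prove a converse; see \cite{ppv}. Here it returns the summand of \eqref{eq:fibonacci} with the floor removed. The converse also applies to $n$ asynchronous lines. Applying $\pi^*$ independently on each line, and ordering the pulses within a cell at random, respects the no switch assumption of \cite{engelberg+keren}. Multiplying \eqref{eq:domination} over the lines then bounds the probability of correct decoding by $F_{w+1}^n/M$.

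Let $\| \cdot \|$ be the $\ell_1$ norm and $D(\cdot \| \cdot)$ the relative entropy. We measure the distance from the arcsine law by
\begin{equation}
\label{eq:distance}
  d(\pi) \defeq \sum_{n \geq 1} \phi^{-n-2} \, \| \pi_n - \pi^*_n \| .
\end{equation}

\begin{theorem}
\label{thm:gap}
Every burst law $\pi$ satisfies
\begin{equation}
\label{eq:gap}
  2^{-20} \, d(\pi)^2 \leq C(\pi) - \log \phi \leq \sup_{n \geq 1} \frac{ D(\pi_n \| \pi^*_n) }{ n+1 } .
\end{equation}
\end{theorem}
\begin{IEEEproof}
We begin with the upper bound. Denote the supremum by $D_0$ and assume that it is finite. Let $W$ be the channel under $\pi$, and let $Q$ be the measure $q$, taken over all weights and normalized. The burst lengths $n_j$ of an input $x$ satisfy $\sum_j (n_j + 1) \leq w+1$. By \eqref{eq:domination},
\begin{align*}
  D\big( W(\cdot \,|\, x) \,\|\, Q \big)
  &\leq D\big( W(\cdot \,|\, x) \,\|\, W^*(\cdot \,|\, x) \big) + \log F_{w+1} \\
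  &= \sum_j D( \pi_{n_j} \| \pi^*_{n_j} ) + \log F_{w+1} \\
  &\leq (w+1) D_0 + (w+2) \log \phi .
\end{align*}
The last expression therefore bounds $I_w$, and \eqref{eq:Iw} applies.

For the lower bound, we place one spare empty slot either before or after a long zero-error codeword. The slot costs $\log \phi$ bits, and its position carries a whole bit if the receiver can detect it. We show that only the arcsine law hides this position.

\emph{Step 1: Two statistics.}
Draw a length $n \geq 0$ from the distribution $\mu_n \defeq \phi^{-n-2}$, whose mean is $\phi$, and skew a burst of that length according to $\pi$. Let $\kappa$ be the probability that the burst has a collision. Let $p$ be the joint distribution of its numbers of early and late pulses, with marginals $\alpha$ and $\beta$, respectively. Put
\[
  \eta \defeq \| p - \beta \otimes \alpha \| ,
\]
where the marginals have been interchanged in the product. We claim that
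\begin{equation}
\label{eq:stability}
  d(\pi) \leq 2 \kappa + 18 \eta .
\end{equation}

The numbers $\gamma_i \defeq g_i \phi^{-i-1}$ form a probability distribution, and $\gamma_i \gamma_j = \mu_{i+j} \, g_i g_j$. Sorting each skew pattern into the form $0^i 1^j$ alters only the patterns with a collision, by (B). After sorting, the pattern $0^i 1^j$ occurs with probability $p(i,j)$. Therefore $d(\pi) \leq 2\kappa + \| p - \gamma \otimes \gamma \|$, and it remains to bound the last norm by $18 \eta$. This is trivial if $2 \phi^3 \eta > 1$, so assume that $2 \phi^3 \eta \leq 1$.

Identify distributions on $\{0, 1, \ldots\}$ with their generating functions in $z$; the norm is then submultiplicative. We have $\gamma^2 = \mu$, and $1/\mu = \phi^2 - \phi z$ has norm $\phi^3$. Comparing the first coordinate, and then the sum of the coordinates, under $p$ and $\beta \otimes \alpha$ gives
\[
  \| \alpha - \beta \| \leq \eta , \qquad \| \mu - \alpha \beta \| \leq \eta .
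\]
Hence $\| \alpha^2 - \mu \| \leq 2 \eta$, and $\alpha^2 = \gamma^2 (1 + E)$ for a series $E$ with $\| E \| \leq 2 \phi^3 \eta \leq 1$ and $E(1) = 0$. The binomial series $S = (1+E)^{1/2}$ converges in norm, and
\[
  \| S - 1 \| \leq 1 - \sqrt{1 - \| E \|} \leq \| E \| .
\]
From $\alpha^2 = (\gamma S)^2$ we get $\alpha = \pm \gamma S$, and evaluation at $z = 1$ selects the plus sign. Thus $\| \alpha - \gamma \| \leq 2 \phi^3 \eta$, and the same holds for $\beta$. It follows that $\| p - \gamma \otimes \gamma \| \leq (1 + 4 \phi^3) \eta \leq 18 \eta$, which proves \eqref{eq:stability}.

\emph{Step 2: Detecting the spare slot.}
Put $\rho \defeq \max\{ \kappa, \eta \} \leq 2$. By \eqref{eq:stability}, $d(\pi) \leq 20 \rho$, so we may assume that $\rho > 0$. Let $R \defeq \lceil 28/\rho^2 \rceil$, so that $7 \leq R \leq 32/\rho^2$. Take a uniform bit $\theta$ and lengths $n_1, \ldots, n_{2R} \sim \mu$, all independent, and send the block
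\begin{equation}
\label{eq:block}
  0^{\theta} \; 1^{n_1} 00 \; 1^{n_2} 00 \, \cdots \, 1^{n_{2R}} 00 \; 0^{1-\theta} .
\end{equation}
Its mean length is $\Lambda = 1 + 2R(\phi + 2) \leq 8R \leq 256/\rho^2$. Since $-\log \mu_n = (n+2) \log \phi$,
\begin{equation}
\label{eq:entropy}
  H(\theta, n_1, \ldots, n_{2R}) = 1 + (\Lambda - 1) \log \phi .
\end{equation}
The pulses of the $r$'th, possibly empty, burst have $x_i = 2r - 2 + \theta$. By (A), the output and $\theta$ determine all the $n_r$.

We show that $\theta$ can be estimated from the output with error probability below $\frac{1}{32}$. Suppose first that $\rho = \kappa$. Any collision reveals $\theta$, by (B), and the probability that none occurs is $(1-\kappa)^{2R} \leq e^{-56}$.

Suppose next that $\rho = \eta$. Let $(e_r, l_r)$ count the early and late pulses of the $r$'th burst, and again put $m_j = |\{ i : v_i = j \}|$. For $1 \leq r \leq R$,
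\[
  ( m_{4r-2}, m_{4r-1} ) =
  \begin{cases}
    ( e_{2r}, \, l_{2r} ) ,   & \text{if } \theta = 0 , \\
    ( l_{2r-1}, \, e_{2r} ) , & \text{if } \theta = 1 .
  \end{cases}
\]
Given $\theta$, these $R$ pairs are independent, with distribution $p$ in the first case and $\beta \otimes \alpha$ in the second. Choose a set whose probabilities under the two distributions differ by $\eta/2$, and compare its empirical frequency with their midpoint. By Hoeffding's inequality, this test errs with probability at most $e^{-R \eta^2/8} \leq e^{-7/2} < \frac{1}{32}$.

In both cases, Fano's inequality gives
\begin{equation}
\label{eq:equivocation}
  H( \theta, n_1, \ldots, n_{2R} \,|\, v ) \leq H\big( \tfrac{1}{32}, \tfrac{31}{32} \big) < 0.201 .
\end{equation}

\emph{Step 3: The rate.}
Concatenate $K$ independent blocks \eqref{eq:block}. Let $U$ collect their data, let $L$ be the total length, and let $v$ be the whole output. Each block has $4R+1$ zeros, and an isolated block produces only values $v_i \in \{0, \ldots, 4R\}$. The pulses of different blocks thus have their $v_i$'s in disjoint known intervals, and $v$ determines the output of each block. By \eqref{eq:entropy} and \eqref{eq:equivocation}, and because $\log \phi < 0.695$,
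\[
  I(U;v) \geq K ( \Lambda \log \phi + 0.1 ) .
\]
On the other hand, the input ends with an empty slot, so \eqref{eq:Iw} gives $I(U; v \,|\, L = w+1) \leq I_w \leq (w+1) C(\pi)$. Also $H(L) = O(\log K)$, since $L$ is a positive integer with mean $K \Lambda$. Hence
\[
  I(U;v) \leq H(L) + I(U; v \,|\, L) \leq O(\log K) + K \Lambda \, C(\pi) .
\]
Letting $K \to \infty$, we obtain
\[
  C(\pi) - \log \phi \geq \frac{0.1}{\Lambda} \geq \frac{\rho^2}{2560} \geq \frac{d(\pi)^2}{400 \cdot 2560} ,
\]
and $400 \cdot 2560 < 2^{20}$.
\end{IEEEproof}

\begin{corollary}
\label{thm:unique}
A burst law $\pi$ has $C(\pi) = \log \phi$ if and only if $\pi = \pi^*$. The exponent $2$ in \eqref{eq:gap} cannot be lowered, whatever the positive constant.
\end{corollary}
\begin{IEEEproof}
The first claim is immediate from \eqref{eq:gap}. For the second, take $\pi_1 = ( \frac{1}{2} + \epsilon, \frac{1}{2} - \epsilon )$ with $\epsilon > 0$, and $\pi_n = \pi^*_n$ for $n \geq 2$. Then $d(\pi) = 2 \epsilon \phi^{-3}$, while the upper bound in \eqref{eq:gap} is $O(\epsilon^2)$.
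\end{IEEEproof}

We now drop all independence between the skews. They may be chosen by an attacker who knows the code but not the message.

\begin{theorem}
\label{thm:blind}
There exist $\delta > 0$ and a sequence of codes for the channel \eqref{eq:channel}, of growing length and rate at least $\log \phi + \delta$, whose average error probability tends to zero uniformly over all skew sequences $s$. The same codes are therefore reliable for every random skew process that is independent of the message.
\end{theorem}
\begin{IEEEproof}
Put $\ell \defeq 2^{48}$ and $w \defeq \ell^2 + 2$. Blocks of $w$ slots, each followed by an empty slot, form an arbitrarily varying channel with state $s \in \{0,1\}^w$. Its capacity is positive by \eqref{eq:fibonacci}. It thus suffices to find a random input $a$ such that
\begin{equation}
\label{eq:goal}
  I(a;y) \geq (w+1) \log \phi + 1
\end{equation}
for every random $s$ independent of $a$. Any positive $\delta < \frac{1}{w+1}$ will then do.

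Let $\mathcal{E}_n$ be the set of concatenations of the words $1$ and $00$ that have length $n$. By induction, $\phi^{n-1} \leq |\mathcal{E}_n| \leq \phi^n$. Choose $t$ uniformly from $\{2, \ldots, w-1\}$, and then choose $a$ uniformly among the words
\[
  a' \; 101 \; a'' , \qquad a' \in \mathcal{E}_{t-2} , \quad a'' \in \mathcal{E}_{w-t-1} .
\]
The only occurrence of $101$ in $a$ is centered at slot $t$. The pulses before this slot have even $x_i$ and arrive in cells $\leq t$. Those after it have odd $x_i$ and arrive in cells $> t$. By (A), $t$ and $y$ determine $a$, so
\begin{equation}
\label{eq:split}
  I(a;y) = H(a \,|\, t) + I(t;y) \geq (w-5) \log \phi + I(t;y) .
\end{equation}

To bound $I(t;y)$, we form a short list of candidates for $t$. Divide $\{2, \ldots, w-1\}$ into $\ell$ \emph{segments} of $\ell$ consecutive integers. Call a collision \emph{even} or \emph{odd} according to the parity of $x_i$ for its pulses, which the receiver knows by (B). Even collisions lie in cells $< t$ and odd ones in cells $> t$. Call cell $c$ \emph{marked} if $(y_{c-1}, y_c, y_{c+1}) = (1,0,1)$. The list $\mathcal{L}(y)$ consists of
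\begin{itemize}
\item the segment containing the last even collision and the segment containing the first odd collision, when these exist;
\item the numbers $c-1$ and $c$, for each marked cell $c$ in a segment that has at most $8$ marked cells.
\end{itemize}
Thus $|\mathcal{L}(y)| \leq 2\ell + 16\ell = 18 \ell$. Fix $s$ and a segment $J$, and condition on $t \in J$. We claim that $t \in \mathcal{L}(y)$ with probability at least $\frac{1}{7}$.

\emph{Case 1: $(s_k, s_{k+1}) = (1,0)$ for some $k, k+1 \in J$.}
For all but at most $4$ values of $t$, slots $k$ and $k+1$ lie both in $a'$ or both in $a''$. A uniform word of $\mathcal{E}_n$ has $11$ in positions $i+1, i+2$ with probability
\[
  \frac{ |\mathcal{E}_i| \, |\mathcal{E}_{n-i-2}| }{ |\mathcal{E}_n| } \geq \phi^{-4} .
\]
Hence cell $k+1$ has a collision with probability at least $(1 - 4/\ell) \phi^{-4} > \frac{1}{7}$. If this collision is even, the last even collision lies between $k+1$ and $t$, and so in $J$. If it is odd, the first odd collision lies in $J$ for the same reason. Either way $J \subseteq \mathcal{L}(y)$.

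\emph{Case 2: $s$ is non-decreasing on $J$.}
Call $c \in J$ \emph{regular} if $\{c-2, \ldots, c+1\} \subseteq J$ and $s$ is constant on this set. At most $6$ cells of $J$ are not regular. If $c$ is regular, then $y_j = a_{j - s_c}$ for $|j - c| \leq 1$, so $c$ is marked if and only if $c = t + s_c$. Hence $J$ has at most $8$ marked cells. For all but at most $12$ values of $t \in J$, both $t$ and $t+1$ are regular. Then $s_t = s_{t+1}$, the cell $t + s_t$ is marked, and $t \in \mathcal{L}(y)$. As $1 - 12/\ell > \frac{1}{7}$, the claim follows.

Averaging over $J$ and $s$ shows that $P \defeq \Pr\{ t \in \mathcal{L}(y) \} \geq \frac{1}{7}$. Conditioning on whether this event occurs gives
\[
  H(t \,|\, y) \leq 1 + P \log (18 \ell) + (1-P) \log \ell^2 .
\]
Since $H(t) = \log \ell^2$,
\[
  I(t;y) \geq \tfrac{1}{7} \log \tfrac{\ell}{18} - 1 > 5.2 > 6 \log \phi + 1 .
\]
Together with \eqref{eq:split}, this proves \eqref{eq:goal}.
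\end{IEEEproof}

The proof gives only $\delta = 2^{-97}$, and we have not determined the best $\delta$. For a specific law the gain can be far larger than the constants above suggest. Take independent uniform $a_k$'s and $s_k$'s, so that $H(y \,|\, a) = w/2$, and let $b_k \defeq a_k (1 - s_k)$. The usual bound for hidden Markov chains \cite[Sec.~4.5]{cover+thomas} gives $H(y) \geq \sum_{k=3}^{w} H(y_k \,|\, y_{k-1}, b_{k-2})$. Given $y_{k-1}$ and $b_{k-2}$, the conditional probability of a late pulse in slot $k-1$ is $0$, $\frac{1}{3}$, or $\frac{1}{5}$. These values occur with probabilities $\frac{1}{8}$, $\frac{9}{16}$, and $\frac{5}{16}$. The capacity under independent fair skews is therefore at least
\[
  \tfrac{1}{8} H\big( \tfrac{3}{4}, \tfrac{1}{4} \big)
  + \tfrac{9}{16} H\big( \tfrac{1}{2}, \tfrac{5}{12}, \tfrac{1}{12} \big)
  + \tfrac{5}{16} H\big( \tfrac{3}{5}, \tfrac{7}{20}, \tfrac{1}{20} \big)
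  - \tfrac{1}{2} ,
\]
which exceeds $0.718$, whereas $\log \phi \approx 0.694$.


\end{document}
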